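# TIERED GOSSIP LEARNING: A SHORT CONVERGENCE PROOF FROM RELAY INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tiered Gossip Learning (TGL) trains a model without a coordinator by passing updates from leaves to relays, among the relays, and back to the leaves. Its known convergence proof analyzes each stage on arbitrary inputs, which requires long covariance computations for the gossip stage. We show that these computations are unnecessary. Given the leaf models, the relay models that enter the gossip stage are independent and identically distributed, so only the row norms and column sums of the gossip matrix matter. This yields a self-contained proof of the TGL convergence theorem from two short lemmas and the standard descent step. The assumptions, rate and mixing coefficients are unchanged, while the numerical constants and the admissible step size improve.

## 1 INTRODUCTION

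Collaborative learning must balance the load on individual nodes against the quality of model mixing. Federated Learning (McMahan et al., 2017) reaches exact consensus but routes every update through one server. Peer-to-peer learning (Lian et al., 2017) spreads the load but averages only partially. Tiered Gossip Learning [TGL] places a layer of gossiping relays above the data-holding leaves and redraws all connections in every round.

The main theorem of [TGL], Theorem 4.4, gives a nonconvex convergence rate with explicit dependence on the three communication budgets. The difficulty is that the mixing matrices are only row-stochastic, so mixing both leaves disagreement among the nodes and moves their average. The existing proof establishes three estimates for each of the three stages. The longest concern relay gossip, where the in-degrees are random and dependent, and inner products must be expanded over as many as four relay indices.

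Our key observation is that *the gossip stage never receives an arbitrary input*. Each relay has just averaged its own independent sample of leaves. After centering, the inner products between these averages vanish in expectation, and only sums of squared weights remain.

Our contributions are the following:

1. We derive all the required mixing estimates in one pass through a round. The gossip stage takes one elementary integral and the Cauchy–Schwarz inequality.

2. We bound the consensus distance by one triangle inequality and an induction. No separate bound on the spread of the gradients is needed.

3. We obtain the convergence theorem for all network sizes and budgets, with an explicit bound that is term by term no larger than the original.

## 2 BACKGROUND AND RELATED WORK

**Related Work.** The theorem proved here is due to [TGL]. The same protocol and rate appear, also with a stage-wise analysis, under the name Hubs and Spokes Learning (Sharma et al., 2025). The proof in [TGL] extends that of Epidemic Learning (de Vos et al., 2023), whose argument is also reused by Biswas et al. (2026). We know of no other proof of the theorem. From de Vos et al. we take the plan of controlling unbiasedness, contraction and the movement of the average. The gossip coefficient, its derivation from a binomial in-degree, and its upper bound $1-1/e$ are also theirs.

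The remaining tools are standard. The descent step follows Ghadimi & Lan (2013), applied to the average model as in Lian et al. (2017) and Koloskova et al. (2020). The variance of a sample drawn without replacement is classical (Cochran, 1977), and Rodio et al. (2025) use it to control the shift of the average under a single server. Computing a negative moment by integrating a generating function goes back at least to Chao & Strawderman (1972). In the consensus literature, Frasca & Hendrickx (2013) study schemes that preserve the average in expectation, and Frasca & Fagnani (2010) consider the error of such schemes on i.i.d. initial values. What we add is that TGL produces i.i.d. inputs by itself in every round, and that this recovers its exact coefficients.

**Background.** Each of $n_l$ leaves has an objective $f^{(i)}(x)=\mathbb E_{\xi\sim\mathcal D_i}f(x,\xi)$ on $\mathbb R^d$. The goal is to minimize $F=\frac1{n_l}\sum_i f^{(i)}$.

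**Consensus Distance.** For a matrix $U$ with rows $u^{(1)},\dots,u^{(N)}$, let $\bar u$ be the mean row and let $\mathrm{CD}(U)=\frac1N\sum_i\|u^{(i)}-\bar u\|^2$. Expanding the square gives, for every $z\in\mathbb R^d$,

$$\frac1N\sum_{i=1}^N\|u^{(i)}-z\|^2=\mathrm{CD}(U)+\|\bar u-z\|^2. \tag{1}$$

The variance of a random vector $v$ means $\mathbb E\|v-\mathbb Ev\|^2$.

## 3 DESIGN OF TIERED GOSSIP LEARNING (TGL)

We recall the protocol. There are $n_l\ge2$ leaves and $n_r\ge2$ relays, with integer budgets $1\le b_{lr}\le n_l$, $1\le b_{rr}\le n_r-1$ and $1\le b_{rl}\le n_r$. Every leaf starts at $x_0$. All subsets below are uniformly random. Subsets and mini-batches are drawn independently across nodes, stages and rounds.

**Local Training.** Leaf $i$ computes an unbiased stochastic gradient $g_t^{(i)}=\nabla f(x_t^{(i)},\xi_t^{(i)})$ and sets $y_t^{(i)}=x_t^{(i)}-\gamma g_t^{(i)}$. A leaf that no relay samples may skip this step, since its result is never read.

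**Stage 1: Leaf-to-Relay Push.** Each relay chooses $b_{lr}$ leaves and averages their trained models.

**Stage 2: Relay-to-Relay Gossip.** Each relay sends its model to $b_{rr}$ other relays. It then takes the unweighted mean of its own model and those it received.

**Stage 3: Relay-to-Leaf Pull.** Each leaf chooses $b_{rl}$ relays and adopts the mean of their models.

With models stacked as rows, the stages are independent row-stochastic matrices, and a round is

$$Y_t=X_t-\gamma G_t,\qquad X_{t+1}=W_{rl}W_{rr}W_{lr}Y_t. \tag{2}$$

This recursion, with one gradient step per round, is the one for which [TGL, Appendix D] proves the theorem. The pseudocode there also allows several local steps. Our Appendix C shows that the stated rate is false for that variant and gives a corrected one.

## 4 THEORETICAL ANALYSIS

We use the three assumptions of [TGL].

**Assumption 4.1** (Smoothness). Every $f^{(i)}$ is differentiable with an $L$-Lipschitz gradient.

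**Assumption 4.2** (Bounded Stochastic Noise). For all $i$ and $x$, $\ \mathbb E_{\xi\sim\mathcal D_i}\|\nabla f(x,\xi)-\nabla f^{(i)}(x)\|^2\le\sigma^2$.

**Assumption 4.3** (Bounded Heterogeneity). For all $x$, $\ \frac1{n_l}\sum_i\|\nabla f^{(i)}(x)-\nabla F(x)\|^2\le\mathcal H^2$.

The mixing coefficients are

$$\beta_{lr}=\frac1{b_{lr}}\Big(1-\frac{b_{lr}-1}{n_l-1}\Big),\qquad \beta_{rl}=\frac1{b_{rl}}\Big(1-\frac{b_{rl}-1}{n_r-1}\Big),$$

$$\beta_{rr}=\frac1{b_{rr}}\Big(1-\Big(1-\frac{b_{rr}}{n_r-1}\Big)^{n_r}\Big)-\frac1{n_r-1},$$

$$\beta_{TGL}=\beta_{lr}\beta_{rr}\beta_{rl},\qquad \beta'=\frac12\Big[\beta_{TGL}+\frac{n_l}{n_r}\beta_{lr}(1+\beta_{rr})\Big].$$

**Theorem 4.4.** *Let Assumptions 4.1–4.3 hold, let $\Delta_0=F(x_0)-\min F$, and for $T\ge1$ put*

$$\mathcal E_T=\frac1{n_lT}\sum_{t=0}^{T-1}\sum_{i=1}^{n_l}\mathbb E\|\nabla F(x_t^{(i)})\|^2 .$$

*For every $0<\gamma\le\frac1{8L}$, the iterates (2) satisfy*

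$$\mathcal E_T\le\frac{4\Delta_0}{\gamma T}+\frac{2L\gamma}{n_l}\Big(\sigma^2+400\beta'(\sigma^2+\mathcal H^2)\Big)+800L^2\gamma^2\beta_{TGL}(\sigma^2+\mathcal H^2). \tag{3}$$

*In particular, suppose that $\gamma\le\frac1{8L}$ and $\gamma\in\Theta(\gamma_*)$, where*

$$\gamma_*=\min\left\{\sqrt{\frac{n_l\Delta_0}{TL((1+\beta')\sigma^2+\beta'\mathcal H^2)}},\ \sqrt[3]{\frac{\Delta_0}{TL^2\beta_{TGL}(\sigma^2+\mathcal H^2)}},\ \frac1L\right\}. \tag{4}$$

*Then*

$$\mathcal E_T\in\mathcal O\left(\sqrt{\frac{L\Delta_0}{Tn_l}\big((1+\beta')\sigma^2+\beta'\mathcal H^2\big)}+\sqrt[3]{\frac{L^2\beta_{TGL}\Delta_0^2(\sigma^2+\mathcal H^2)}{T^2}}+\frac{L\Delta_0}T\right). \tag{5}$$

An entry of (4) with zero denominator is read as $+\infty$. Some cap on $\gamma L$ is necessary, since even gradient descent can diverge when $\gamma L>2$. The step size chosen in [TGL, Eq. (12)] is of order $\gamma_*$ and at most $\frac1{20L}$, so it is covered.

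The proof rests on Lemma A.1, which describes one round of mixing, and Lemma A.2, which bounds the consensus distance. Appendix A states them and Appendix B contains the complete proof.

## 5 DISCUSSION

Table 1 shows which parts of the earlier argument are removed.

Table 1: The two proofs compared.

| Task | Proof in [TGL] | This proof |
|---|---|---|
| Unbiasedness | Three computations of expected mixing | Independent weights applied to centered vectors |
| Gossip contraction | Inner-product expansion conditioned on the in-degree | Squared norm of a row |
| Movement of the average under gossip | Four-index sums involving two dependent in-degrees | Cauchy–Schwarz on a column |
| Consensus over time | Coupled model and gradient bounds with a tuned Young inequality | One triangle inequality |

The saving comes from the tiered structure. In flat Epidemic Learning, the inputs to gossip are correlated through earlier rounds, so our mixing argument does not apply there. In TGL, the push stage overwrites every relay and restores conditional independence in each round.

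## REFERENCES

[TGL] Anonymous. Tiered Gossip Learning: Communication-frugal and scalable collaborative learning. Manuscript.

S. Biswas et al. Mosaic Learning: A framework for decentralized learning with model fragmentation. arXiv:2602.04352, 2026.

M. T. Chao and W. E. Strawderman. Negative moments of positive random variables. *Journal of the American Statistical Association*, 67, 1972.

W. G. Cochran. *Sampling Techniques*. Wiley, 3rd edition, 1977.

M. de Vos, S. Farhadkhani, R. Guerraoui, A.-M. Kermarrec, R. Pires, and R. Sharma. Epidemic Learning: Boosting decentralized learning with randomized communication. *NeurIPS*, 2023. arXiv:2310.01972.

P. Frasca and F. Fagnani. Broadcast gossip averaging algorithms: Interference and asymptotical error in large networks. arXiv:1005.1292, 2010.

P. Frasca and J. M. Hendrickx. On the mean square error of randomized averaging algorithms. *Automatica*, 49, 2013. arXiv:1111.4572.

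S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23, 2013.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020. arXiv:2003.10422.

X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. *NeurIPS*, 2017.

H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

A. Rodio, G. Neglia, Z. Chen, and E. G. Larsson. A unified convergence analysis for semi-decentralized learning: Sampled-to-sampled vs. sampled-to-all communication. arXiv:2511.11560, 2025.

A. Sharma et al. Hubs and Spokes Learning: Efficient and scalable collaborative machine learning. arXiv:2504.20988, 2025.

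## A APPENDIX - PROOF SKETCH

From here on we write $n=n_l$, $m=n_r$, $\beta=\beta_{TGL}$ and $S^2=\sigma^2+\mathcal H^2$.

Mixing contracts the consensus distance and adds centered noise to the average (Lemma A.1). The contraction keeps the expected consensus distance of order $\gamma^2$ (Lemma A.2). The average model therefore performs SGD with a small bias and some extra variance, and the descent inequality gives the theorem.

### A.1 All Lemmas and Remarks

**Lemma A.1** (One Round of Mixing). *We have $0\le\beta\le1-1/e$. For any fixed $Y\in\mathbb R^{n\times d}$, the matrix $X=W_{rl}W_{rr}W_{lr}Y$ satisfies*

$$\mathbb E\bar x=\bar y,\qquad \mathbb E\,\mathrm{CD}(X)\le\beta\,\mathrm{CD}(Y),\qquad \mathbb E\|\bar x-\bar y\|^2\le\frac{2\beta'}n\,\mathrm{CD}(Y).$$

**Lemma A.2** (Consensus Distance). *If $\gamma\le\frac1{8L}$, then for all $t\ge0$,*

$$\mathbb E\,\mathrm{CD}(Y_t)\le200\gamma^2S^2,\qquad \mathbb E\,\mathrm{CD}(X_t)\le200\beta\gamma^2S^2.$$

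*Remark* A.3 (Sampling Without Replacement). Let $U$ have $N\ge2$ rows. The mean of a uniformly random set of $b$ of its rows has expectation $\bar u$ and variance $\frac1b\big(1-\frac{b-1}{N-1}\big)\mathrm{CD}(U)$.

## B COMPLETE PROOF

The iterates have finite second moments, by induction from Assumptions 4.1 and 4.2. All expectations below are therefore finite.

### B.1 Proof of Theorem 4.4

*Proof.* Let $h_t=\frac1n\sum_i\nabla f^{(i)}(x_t^{(i)})$ and write

$$\bar x_{t+1}=\bar x_t-\gamma h_t+\zeta_t,\qquad \zeta_t=\gamma(h_t-\bar g_t)+(\bar x_{t+1}-\bar y_t).$$

Given $X_t$, the first part of $\zeta_t$ is centered and has variance at most $\gamma^2\sigma^2/n$, because the mini-batches are independent. Given $X_t$ and $G_t$, the second part is centered by Lemma A.1. Hence $\mathbb E[\zeta_t\mid X_t]=0$, the two parts are orthogonal, and Lemmas A.1 and A.2 give

$$\mathbb E\|\zeta_t\|^2\le\frac{\gamma^2\sigma^2}n+\frac{2\beta'}n\,\mathbb E\,\mathrm{CD}(Y_t)\le\frac{\gamma^2}n\big(\sigma^2+400\beta'S^2\big). \tag{6}$$

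Since $F$ is $L$-smooth and $\gamma L\le1$,

$$\begin{aligned}
\mathbb E[F(\bar x_{t+1})-F(\bar x_t)]
&\le\mathbb E\Big[-\gamma\langle\nabla F(\bar x_t),h_t\rangle+\frac\gamma2\|h_t\|^2+\frac L2\|\zeta_t\|^2\Big]\\
&=\mathbb E\Big[-\frac\gamma2\|\nabla F(\bar x_t)\|^2+\frac\gamma2\|h_t-\nabla F(\bar x_t)\|^2+\frac L2\|\zeta_t\|^2\Big].
\end{aligned}$$

Smoothness and Jensen's inequality also give

$$\|h_t-\nabla F(\bar x_t)\|^2\le L^2\,\mathrm{CD}(X_t),\qquad \frac1n\sum_i\|\nabla F(x_t^{(i)})\|^2\le2\|\nabla F(\bar x_t)\|^2+2L^2\,\mathrm{CD}(X_t).$$

Together, the last two displays yield

$$\frac1n\sum_i\mathbb E\|\nabla F(x_t^{(i)})\|^2\le\frac4\gamma\,\mathbb E[F(\bar x_t)-F(\bar x_{t+1})]+\frac{2L}\gamma\,\mathbb E\|\zeta_t\|^2+4L^2\,\mathbb E\,\mathrm{CD}(X_t). \tag{7}$$

Insert (6) and Lemma A.2, and average over $0\le t<T$. The first term telescopes, which proves (3).

If $\gamma_*=0$, then $\Delta_0=\gamma=0$ and every leaf stays at a minimizer, so (5) holds. Otherwise let $\rho=\Delta_0/(T\gamma_*)$, which is the largest of the three terms in (5). By (4), both $L\gamma_*(\sigma^2+\beta'S^2)/n$ and $L^2\gamma_*^2\beta S^2$ are at most $\rho$. For $c\gamma_*\le\gamma\le C\gamma_*$, the bound (3) is thus at most $(4/c+800C+800C^2)\rho$. This proves (5). $\square$

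### B.2 Proof of Lemma A.1

*Proof.* Row-stochastic matrices commute with translating all rows by a common vector, so we may assume $\bar y=0$. Let $P=W_{lr}Y$ and $R=W_{rr}P$, so that $X=W_{rl}R$.

**Stage 1: Leaf-to-Relay Push.** The rows $p^{(1)},\dots,p^{(m)}$ are independent. By Remark A.3, each has mean zero and variance $s:=\beta_{lr}\mathrm{CD}(Y)$. For any bounded random weight vector $(a_1,\dots,a_m)$ independent of $P$, it follows that

$$\mathbb E\sum_ja_jp^{(j)}=0,\qquad \mathbb E\Big\|\sum_ja_jp^{(j)}\Big\|^2=s\,\mathbb E\sum_ja_j^2. \tag{8}$$

**Stage 2: Relay Gossip.** Write $b=b_{rr}$ and $W_{rr}=(w_{kj})$. Relay $k$ receives $A\sim\mathrm{Binomial}\big(m-1,\frac b{m-1}\big)$ models, so row $k$ has $1+A$ nonzero entries, each equal to $\frac1{1+A}$. Since $\frac1{1+A}=\int_0^1(1-z)^A\,dz$,

$$q:=\mathbb E\sum_jw_{kj}^2=\mathbb E\frac1{1+A}=\int_0^1\Big(1-\frac{bz}{m-1}\Big)^{m-1}dz=\frac{m-1}{bm}\Big(1-\Big(1-\frac b{m-1}\Big)^m\Big).$$

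The closed form shows that

$$q=\frac1m+\Big(1-\frac1m\Big)\beta_{rr},\qquad bq\le1-\frac1m. \tag{9}$$

Because $A\le m-1$ and the integrand is at most $e^{-z}$, we have $1/m\le q\le1-1/e$. Then (9) gives $0\le\beta_{rr}\le q$. As $\beta_{lr},\beta_{rl}\in[0,1]$, this proves $0\le\beta\le1-1/e$.

Let $c_j=\sum_kw_{kj}$, so that $\bar r=\frac1m\sum_jc_jp^{(j)}$. The $c_j$ sum to $m$, and every column of $W_{rr}$ has exactly $b+1$ nonzero entries. Two applications of Cauchy–Schwarz give

$$m\le\sum_jc_j^2\le(b+1)\sum_{k,j}w_{kj}^2 .$$

By (8) and (9), we obtain $\mathbb E\bar r=0$ and

$$\frac sm\le\mathbb E\|\bar r\|^2\le\frac{(b+1)q\,s}m\le\frac{(1+\beta_{rr})s}m. \tag{10}$$

Applying (8) to row $k$ gives $\mathbb E\|r^{(k)}\|^2=qs$. Hence, by (1) with $z=0$,

$$\mathbb E\,\mathrm{CD}(R)=qs-\mathbb E\|\bar r\|^2\le\Big(q-\frac1m\Big)s\le\beta_{rr}s. \tag{11}$$

**Stage 3: Relay-to-Leaf Pull.** Given $R$, the rows of $X$ are independent. By Remark A.3, each has conditional mean $\bar r$ and conditional variance $\beta_{rl}\mathrm{CD}(R)$. Thus $\mathbb E\bar x=\mathbb E\bar r=0$. Using (1) with $z=\bar r$ and then (11),

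$$\mathbb E\,\mathrm{CD}(X)\le\beta_{rl}\,\mathbb E\,\mathrm{CD}(R)\le\beta\,\mathrm{CD}(Y).$$

Finally, by (10) and (11),

$$\mathbb E\|\bar x\|^2=\mathbb E\|\bar r\|^2+\frac{\beta_{rl}}n\,\mathbb E\,\mathrm{CD}(R)\le\Big(\frac{\beta_{lr}(1+\beta_{rr})}m+\frac\beta n\Big)\mathrm{CD}(Y)=\frac{2\beta'}n\,\mathrm{CD}(Y).\qquad\square$$

### B.3 Proof of Lemma A.2

*Proof.* Let $u_t=\sqrt{\mathbb E\,\mathrm{CD}(X_t)}$, $v_t=\sqrt{\mathbb E\,\mathrm{CD}(Y_t)}$ and $\delta=\gamma(\sigma+\mathcal H)$. Decompose

$$\begin{aligned}
y_t^{(i)}-\big(\bar x_t-\gamma\nabla F(\bar x_t)\big)={}&\big[x_t^{(i)}-\bar x_t\big]-\gamma\big[\nabla f^{(i)}(x_t^{(i)})-\nabla f^{(i)}(\bar x_t)\big]\\
&-\gamma\big[g_t^{(i)}-\nabla f^{(i)}(x_t^{(i)})\big]-\gamma\big[\nabla f^{(i)}(\bar x_t)-\nabla F(\bar x_t)\big].
\end{aligned}$$

In the norm $\big(\frac1n\sum_i\mathbb E\|\cdot\|^2\big)^{1/2}$, the left side is at least $v_t$ by (1). The four brackets have norms at most $u_t$, $Lu_t$, $\sigma$ and $\mathcal H$, by Assumptions 4.1–4.3. The triangle inequality gives

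$$v_t\le(1+\gamma L)u_t+\delta. \tag{12}$$

Lemma A.1 gives $u_{t+1}\le\sqrt\beta\,v_t\le\frac45v_t$, since $1-1/e<0.64$.

Now $u_0=0$. If $u_t\le8\delta$, then $v_t\le\frac98\cdot8\delta+\delta=10\delta$, and so $u_{t+1}\le8\delta$. By induction, $v_t\le10\delta$ for all $t$, and hence $u_t\le10\sqrt\beta\,\delta$. Squaring and using $\delta^2\le2\gamma^2S^2$ proves the lemma. $\square$

### B.4 Proof of Remark A.3

*Proof.* Assume $\bar u=0$, so that $\sum_{i\ne j}\langle u^{(i)},u^{(j)}\rangle=-\sum_i\|u^{(i)}\|^2=-N\,\mathrm{CD}(U)$. A given row is sampled with probability $\frac bN$, and a given pair with probability $\frac{b(b-1)}{N(N-1)}$. The sum of the sampled rows therefore has mean zero and second moment $\big(b-\frac{b(b-1)}{N-1}\big)\mathrm{CD}(U)$. Divide by $b^2$. $\square$

## C ADDITIONAL THEORETICAL ANALYSIS

This appendix is not used in the proof of Theorem 4.4. It treats the variant in which each leaf takes $K\ge2$ local steps of size $\eta$ before mixing.

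**The rate (5) fails for this variant.** The cause is the familiar drift of local SGD. Take $K=2$, $n_l=n_r=b_{lr}=2$, exact gradients, $x_0=1$, and

$$f^{(1)}(x)=\tfrac12x^2+(x-\cos x),\qquad f^{(2)}(x)=\tfrac12x^2-(x-\cos x).$$

The assumptions hold with $L=\mathcal H=2$ and $\sigma=0$. Here $F(x)=x^2/2$ and $\beta=\beta'=0$, so (4) prescribes a constant step size and (5) claims a rate of $\mathcal O(1/T)$.

Fix any $\eta\in(0,1]$. Mixing is exact, so the leaves share a model $x_t$, and $x_{t+1}=\Phi(x_t)$ for a continuous map $\Phi$. The claimed rate would give $\sum_tx_t^2<\infty$, hence $x_t\to0$ and $\Phi(0)=0$. However, two local steps from $0$ end at $\mp\eta(2-\eta)+\eta\sin\eta$. Thus $\Phi(0)=\eta\sin\eta\ne0$, a contradiction.

**A corrected rate.** *For any $K$, put $\gamma=K\eta$ and suppose $\gamma\le\frac1{10L}$. Then the step size (4) gives the rate (5) once $\beta_{TGL}$ is replaced by $1$ under both cube roots.*

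*Proof.* Keep the notation of B.3, and let all leaves train. Inequality (12) applies to each local step with $\eta$ and $\delta/K$ in place of $\gamma$ and $\delta$. Since $(1+\eta L)^K\le e^{1/10}<\frac98$, we have $\sqrt{\mathbb E\,\mathrm{CD}}\le\frac98(u_t+\delta)$ throughout round $t$. As $\frac98(\frac45\cdot12+1)<12$, induction gives $\sqrt{\mathbb E\,\mathrm{CD}}\le12\delta$ at every local step.

Let $x_{t,k}^{(i)}$ be the model after $k$ local steps, and let $D_{t,k}^2=\frac1n\sum_i\mathbb E\|\nabla F(x_{t,k}^{(i)})\|^2$. Inequality (7) applies to each of the $KT$ steps with step size $\eta$. The mixing part of $\zeta$ occurs only in the last step of a round. Averaging gives

$$\frac1{KT}\sum_{t<T}\sum_{k<K}D_{t,k}^2\le\frac{4\Delta_0}{\gamma T}+\frac{2L\gamma}n\Big(\frac{\sigma^2}K+576\beta'S^2\Big)+1152L^2\gamma^2S^2. \tag{13}$$

It remains to pass to the models at the start of each round. The map $\nabla f^{(i)}-\nabla F$ is $2L$-Lipschitz. Comparing its value at $x_{t,k}^{(i)}$ with its value at the average model shows that the stochastic gradients at step $k$ have norm, in the sense of B.3, at most

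$$D_{t,k}+\sigma+\mathcal H+24L\delta\le D_{t,k}+4(\sigma+\mathcal H).$$

Smoothness then gives $(1-\eta L)D_{t,k}\le D_{t,k+1}+4\eta L(\sigma+\mathcal H)$. Iterating and using $(1-\eta L)^K\ge\frac9{10}$, we get $D_{t,0}\le\frac{10}9(D_{t,k}+4L\delta)$ for every $k<K$.

Hence $\mathcal E_T=\frac1T\sum_{t<T}D_{t,0}^2$ is at most an absolute constant times the right side of (13). The last paragraph of B.1, with $\beta$ replaced by $1$, completes the proof. $\square$
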